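# Vector Variational Inequalities and the Nets Needed in the $(S)_+$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Z$ be a Hausdorff real topological vector space, ordered by a closed convex cone $C\ne\mathcal Z$ with nonempty interior. Chiang and Yao proved an existence theorem for vector variational inequalities on convex $\mathcal L$-compact subsets of a locally convex Hausdorff space $X$. Their operators are continuous into $\mathcal L_b(X,\mathcal Z)$ and satisfy an $(S)_+$ condition along all nets. We determine which nets are needed. If $\mathcal Z$ contains a copy of $\ell_\infty$, none are. Otherwise, sequences suffice for all $X$ defined by at most $\kappa$ seminorms if and only if $\kappa$ is less than the splitting number, and nets of cardinality at most $\lambda$ suffice for all $X$ if and only if $\lambda$ is at least the ultrafilter number. For $\mathcal Z=\mathbb R$, the sequential theorem fails for an affine operator on a separable reflexive locally convex space, and its validity for spaces with $\aleph_1$ seminorms is independent of ZFC. For the two theorems that Chiang and Yao state on inductive sets without local convexity, no bound on the cardinality of the nets is possible, already for $\mathcal Z=\mathbb R$.

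**Key Words.** Vector variational inequalities, vector complementarity problems, $(S)_+$ condition, $\mathcal L$-topology, splitting number, ultrafilter number.

## 1. Introduction

Throughout, $\mathcal Z$ is a Hausdorff real topological vector space (tvs), and $C\neq\mathcal Z$ is a closed convex cone in $\mathcal Z$ with $\operatorname{Int}C\ne\emptyset$. Given a tvs $X$, we write $\mathcal L(X,\mathcal Z)$ for the continuous linear maps from $X$ to $\mathcal Z$, and $\mathcal L_b(X,\mathcal Z)$ for this space under uniform convergence on bounded sets. The $\mathcal L$-topology is the coarsest topology on $X$ that makes all these maps continuous.

For $K\subset X$ and $T:K\to\mathcal L(X,\mathcal Z)$, the vector variational inequality $\mathrm{VVI}(T,K,C)$ asks for $\hat x\in K$ with

$$\langle T\hat x,y-\hat x\rangle\notin-\operatorname{Int}C,\quad\text{for all }y\in K.$$

If $K$ is a closed convex cone, the vector complementarity problem $\mathrm{VCP}(T,K,C)$ asks for $\hat x\in K$ with

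$$\langle T\hat x,\hat x\rangle\notin\operatorname{Int}C\quad\text{and}\quad\langle T\hat x,y\rangle\notin-\operatorname{Int}C,\quad\text{for all }y\in K.$$

These problems go back to Giannessi (Ref. 1) and to Chen and Yang (Ref. 2).

Even for $\mathcal Z=\mathbb R$, a continuous affine operator on a Hilbert ball may give an inequality without solutions, as Frasca and Villani showed (Ref. 3). Browder's $(S)_+$ condition (Ref. 4), which concerns sequences, excludes this. Guo and Yao (Ref. 5) used it to prove existence on weakly compact convex subsets of reflexive Banach spaces. Chiang and Yao (Ref. 6) introduced a vectorial $(S)_+$ condition, recalled in Section 2, and obtained the following result.

**Theorem 1.1.** See Ref. 6, Theorem 4.1. Suppose that $X$ is a locally convex Hausdorff tvs, that $K\subset X$ is nonempty, convex, and $\mathcal L$-compact, and that $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous, is of class $(S)_+$, and satisfies:

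(A) for every convergent net $\{x_\alpha\}$ in $K$ and every $y\in K$, the set $\operatorname{Sup}\{\langle Tx_\alpha,y-x_\alpha\rangle:\alpha\succeq\beta\}$ is nonempty for cofinally many $\beta$.

Then $\mathrm{VVI}(T,K,C)$ is solvable.

In Theorems 5.1 and 6.1 of Ref. 6, the $\mathcal L$-compactness of $K$ is replaced by coercivity. Here $T$ is called *coercive* if there are nonempty $\mathcal L$-compact sets $K_0,K_1\subset K$, with $K_1$ convex, such that each $x\in K\setminus K_0$ admits $y\in K_1$ with $\langle Tx,y-x\rangle\in-\operatorname{Int}C$.

Unlike Browder's condition, the condition of Ref. 6 must be verified for all nets. We ask how much of this requirement can be removed. Later work treated multivalued operators and the related $(S)^1_+$ condition (Refs. 7–8). For Brézis pseudomonotonicity, sequences are known to suffice in reflexive Banach spaces (Ref. 9), while nets or filters are recommended in a general tvs (Ref. 10, Remark 2.4). We know of no earlier result that decides whether nets are needed in Theorem 1.1.

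A *test class* is a class $\mathcal D$ of directed sets, possibly empty, that contains every cofinal subset of each of its members. A $\mathcal D$-net is a net indexed by a member of $\mathcal D$. An operator is of class $\mathcal D$-$(S)_+$ if it satisfies the $(S)_+$ condition along $\mathcal D$-nets. A $\mathcal D$-subnet of a sequence $\{x_n\}$ is a $\mathcal D$-net $\{x_{n_\alpha}\}$ with $n_\alpha\to\infty$. For an infinite cardinal $\kappa$, let $\mathrm{LC}(\kappa)$ be the class of locally convex Hausdorff spaces whose topology is defined by at most $\kappa$ seminorms.

**Theorem 1.2.** For every infinite cardinal $\kappa$ and every test class $\mathcal D$, the following are equivalent.

(i) $\mathcal Z$ has a subspace isomorphic to $\ell_\infty$, or every sequence in $\{0,1\}^\kappa$ has a convergent $\mathcal D$-subnet.

(ii) $\mathrm{VVI}(T,K,C)$ is solvable whenever $X\in\mathrm{LC}(\kappa)$, $K\subset X$ is nonempty, convex, and $\mathcal L$-compact, and $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous and of class $\mathcal D$-$(S)_+$.

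(iii) $\mathrm{VCP}(T,K,C)$ is solvable whenever $X\in\mathrm{LC}(\kappa)$, $K\subset X$ is a closed convex cone, and $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous, coercive, and of class $\mathcal D$-$(S)_+$.

The equivalence persists if (A) is added to the hypotheses in (ii) and (iii).

The splitting number $\mathfrak s$ is the least size of a family of subsets of $\mathbb N$ such that every infinite subset of $\mathbb N$ is divided into two infinite parts by some member. The ultrafilter number $\mathfrak u$ is the least size of a base of a free ultrafilter on $\mathbb N$. By the cardinality of a net we mean that of its index set.

**Corollary 1.1.** The $(S)_+$ hypothesis can be deleted from Theorem 1.1 if and only if $\mathcal Z$ contains a copy of $\ell_\infty$. If $\mathcal Z$ contains no such copy, then, for infinite cardinals $\kappa$ and $\lambda$:

(i) Theorem 1.1 holds for all $X\in\mathrm{LC}(\kappa)$ with $(S)_+$ required only along sequences if and only if $\kappa<\mathfrak s$;

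(ii) Theorem 1.1 holds for all locally convex Hausdorff $X$ with $(S)_+$ required only along nets of cardinality at most $\lambda$ if and only if $\lambda\ge\mathfrak u$.

Both $\mathfrak s$ and $\mathfrak u$ lie between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$, and both equal $\mathfrak c$ under Martin's axiom (Ref. 11). Thus, for $\mathcal Z=\mathbb R$, the sequential theorem for $\mathrm{LC}(\aleph_1)$ is false under the continuum hypothesis and true under Martin's axiom with $\mathfrak c>\aleph_1$. All proofs below are in ZFC.

The examples exploit a familiar phenomenon: convergence of all weakly convergent sequences need not make weakly compact sets compact. See Ref. 12 for such Schur-type properties. The task is to produce this phenomenon on a convex $\mathcal L$-compact set, with the least possible number of seminorms, together with a continuous operator that has no solution.

Section 2 gives the definitions and derives Corollary 1.1. Section 3 deals with $\mathcal L$-compact sets. The existence part of Theorem 1.2 is proved in Section 4, and the examples are built in Section 5. Section 6 treats spaces that are not locally convex.

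We fix $z_0\in\operatorname{Int}C$. Since $0\notin\operatorname{Int}C$, there is $\varphi\in\mathcal Z^*$ with $\varphi(z_0)=1$ that is positive on $\operatorname{Int}C$, hence nonnegative on $C$. In particular, $tz_0\in\operatorname{Int}C$ exactly when $t>0$. We often use the inclusion $C+\operatorname{Int}C\subset\operatorname{Int}C$. Standard facts on tvs are taken from Ref. 13.

## 2. Restricted $(S)_+$ Condition

As in Ref. 6, for $B\subset\mathcal Z$ and a net $\{z_\alpha\}$ in $\mathcal Z$, put

$$\operatorname{Sup}B=\{z\in\bar B:(z+\operatorname{Int}C)\cap B=\emptyset\},\qquad\operatorname{Inf}B=-\operatorname{Sup}(-B),$$

$$\operatorname{Limsup}z_\alpha=\operatorname{Inf}\bigcup_\beta\operatorname{Sup}\{z_\alpha:\alpha\succeq\beta\}.$$

An operator $T:K\to\mathcal L(X,\mathcal Z)$ satisfies the $(S)_+$ condition along a net $\{x_\alpha\}\subset K$ if

$$x_\alpha\xrightarrow{\mathcal L}x\ \text{ and }\ \operatorname{Limsup}\langle Tx_\alpha,x_\alpha-x\rangle\subset(\operatorname{Int}C)^c\quad\Longrightarrow\quad x_\alpha\to x.\tag{1}$$

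The last arrow denotes convergence in the given topology of $X$. Class $(S)_+$ means that (1) holds along all nets.

The set $\operatorname{Limsup}z_\alpha$ lies in the closure of the set of values of the net, and $(\operatorname{Int}C)^c$ is closed. Hence (1) implies

$$x_\alpha\xrightarrow{\mathcal L}x\ \text{ and }\ \langle Tx_\alpha,x_\alpha-x\rangle\notin\operatorname{Int}C\text{ for all }\alpha\quad\Longrightarrow\quad x_\alpha\to x.\tag{2}$$

Our existence proofs use only (2). In our examples, every $\mathcal L$-convergent test net converges, so (1) holds however the limit superior is interpreted.

Write $\mathrm{BW}(\kappa,\mathcal D)$ for the assertion that every sequence in $\{0,1\}^\kappa$ has a convergent $\mathcal D$-subnet. The next lemma is standard; part (i) is due to Booth (Ref. 14).

**Lemma 2.1.**

(i) If $\mathcal D$ consists of the infinite subsets of $\mathbb N$, then $\mathrm{BW}(\kappa,\mathcal D)$ holds if and only if $\kappa<\mathfrak s$.

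(ii) If $\mathcal D$ consists of the directed sets of cardinality at most $\lambda$, then $\mathrm{BW}(\kappa,\mathcal D)$ holds for all $\kappa$ if and only if $\lambda\ge\mathfrak u$.

**Proof.** A sequence $\{q_n\}$ in $\{0,1\}^\kappa$ corresponds to the family of sets $A_i=\{n:q_n(i)=1\}$, $i<\kappa$. A net $\{q_{n_\alpha}\}$ converges exactly when, for each $i$, the net $\{n_\alpha\}$ is eventually in $A_i$ or eventually outside $A_i$. In particular, the subsequence indexed by an infinite set converges exactly when no $A_i$ splits that set. This gives (i).

Let $\mathcal B$ be a base of size $\mathfrak u$ of a free ultrafilter, directed by reverse inclusion, and choose $n_B\in B$ for $B\in\mathcal B$. Then $n_B\to\infty$, and $\{q_{n_B}\}$ converges for every sequence $\{q_n\}$. Conversely, let the $A_i$ run through all subsets of $\mathbb N$. If $n_\alpha\to\infty$ and $\{q_{n_\alpha}\}$ converges, then the tails of $\{n_\alpha\}$ form a base of a free ultrafilter. So the index set has cardinality at least $\mathfrak u$. □

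Corollary 1.1 follows from Theorem 1.2, applied to the empty test class and to the two classes of Lemma 2.1.

## 3. $\mathcal L$-Compact Sets

Every $g\in X^*$ is the composition of $g(\cdot)z_0\in\mathcal L(X,\mathcal Z)$ with $\varphi$. So the $\mathcal L$-topology is finer than the weak topology. If $X$ is locally convex and Hausdorff, an $\mathcal L$-compact set is therefore weakly compact and bounded, and the two topologies agree on it.

**Proposition 3.1.** Let $X\in\mathrm{LC}(\kappa)$ and let $K_0\subset X$ be $\mathcal L$-compact.

(i) If $\mathrm{BW}(\kappa,\mathcal D)$ holds, every sequence in $K_0$ has a $\mathcal D$-subnet that is $\mathcal L$-convergent to a point of $K_0$.

(ii) If $\mathcal Z$ contains a copy of $\ell_\infty$, then $K_0$ is compact, and its $\mathcal L$-topology is its given topology.

**Proof.** (i) Let $Y$ be the closed linear span of the sequence. It is separable and weakly closed. For each of the defining seminorms $\rho$, the Hahn–Banach theorem gives countably many $g\in X^*$, with $|g|\le\rho$, whose moduli have supremum $\rho$ on $Y$. Thus at most $\kappa$ functionals separate the points of $Y$. They embed the weakly compact set $K_0\cap Y$ as a closed subset of $[0,1]^\kappa$.

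This cube is a continuous image of $\{0,1\}^\kappa$. Lift the sequence to $\{0,1\}^\kappa$ and take a convergent $\mathcal D$-subnet. The corresponding subnet in $K_0\cap Y$ converges weakly, hence in the $\mathcal L$-topology.

(ii) Suppose that $K_0$ is not precompact. There are a continuous seminorm $\rho$ and points $x_n\in K_0$ with $\rho(x_n-x_m)\ge1$ for $n\ne m$. Choose $g_{nm}\in X^*$ with $|g_{nm}|\le\rho$ and $g_{nm}(x_n-x_m)\ge1$. These functionals define a continuous linear map $X\to\ell_\infty\subset\mathcal Z$ under which the image of $K_0$ is not compact, a contradiction.

So $K_0$ is precompact. Being weakly compact, it is complete, hence compact. The coarser Hausdorff $\mathcal L$-topology must then agree with the given one on $K_0$. □

For the opposite case we use Drewnowski's extension to arbitrary tvs of a theorem of Rosenthal (Ref. 15). Let $e_k$ denote the unit vectors of $\ell_\infty$.

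**Theorem 3.1.** See Ref. 16. Let $f:\ell_\infty\to\mathcal Z$ be continuous and linear. If some $0$-neighborhood in $\mathcal Z$ contains none of the vectors $f(e_k)$, then $f$ is an isomorphic embedding on $\ell_\infty(N)$ for some infinite $N\subset\mathbb N$.

**Corollary 3.1.** Assume that $\mathcal Z$ contains no copy of $\ell_\infty$. If a bounded net $\{a_\alpha\}$ in $c_0$ tends to $0$ coordinatewise, then $a_\alpha\xrightarrow{\mathcal L}0$ in $\ell_\infty$.

**Proof.** We may assume that $\|a_\alpha\|_\infty\le1$. Fix $f\in\mathcal L(\ell_\infty,\mathcal Z)$ and a closed $0$-neighborhood $U\subset\mathcal Z$. Let $B_m$ consist of the vectors in the unit ball of $c_0$ whose first $m$ coordinates vanish.

We claim that $f(B_m)\subset U$ for some $m$. Otherwise, since finitely supported vectors are dense in each $B_m$, there are $b_k$ with disjoint finite supports, $\|b_k\|_\infty\le1$, and $f(b_k)\notin U$. The coordinatewise sum $R\xi=\sum_k\xi_kb_k$ defines a bounded operator on $\ell_\infty$. Theorem 3.1, applied to $f\circ R$, gives a contradiction.

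The first $m$ coordinates of $a_\alpha$ tend to $0$, and the remaining part lies in $B_m$. Hence $f(a_\alpha)\in U+U$ eventually. □

## 4. Existence Results

The following finite solvability condition covers the compact and the coercive cases together.

(F) There is an $\mathcal L$-compact set $K_0\subset K$ such that, for each nonempty finite $F\subset K$, some $x_F\in K_0$ satisfies $\langle Tx_F,y-x_F\rangle\notin-\operatorname{Int}C$ for all $y\in F$.

**Theorem 4.1.** Assume (i) of Theorem 1.2. Let $X\in\mathrm{LC}(\kappa)$, let $K\subset X$ be nonempty, and let $T:K\to\mathcal L_b(X,\mathcal Z)$ be continuous and of class $\mathcal D$-$(S)_+$. If (F) holds, then $\mathrm{VVI}(T,K,C)$ is solvable.

**Corollary 4.1.** In Theorem 1.2, (i) implies (ii) and (iii).

**Proof.** Let $K$ be convex and $\mathcal L$-compact. For finite $F\subset K$, the finite-dimensional Hartman–Stampacchia theorem solves the scalar inequality for $x\mapsto\varphi\circ Tx$ on the convex hull $\operatorname{co}(F)$. Thus (F) holds with $K_0=K$, which proves (ii).

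Now let $K$ be convex and $T$ coercive. The set $\operatorname{co}(K_1\cup F)$ is $\mathcal L$-compact, as a continuous image of $K_1\times\operatorname{co}(F)\times[0,1]$. By (ii), the inequality on this set has a solution, and coercivity places it in $K_0$. So (F) holds, and $\mathrm{VVI}(T,K,C)$ has a solution $\hat x$. If $K$ is a cone, the test points $0$ and $\hat x+y$, $y\in K$, show that $\hat x$ solves $\mathrm{VCP}(T,K,C)$. □

A point in the $\mathcal L$-closure of a set need not be in the closure of a countable subset. The next lemma supplies a sequence whose cluster points can take the place of that point. The recursive choice is modeled on proofs of the Eberlein–Šmulian theorem; see Ref. 17.

**Lemma 4.1.** Let $X$ be a tvs and let $\hat x$ lie in the $\mathcal L$-closure of $A\subset X$. Assign to each $x\in A$ a finite set $\Phi(x)\subset\mathcal L(X,\mathcal Z)$. There is a sequence $\{x_n\}\subset A$ such that each of its $\mathcal L$-cluster points $\bar x$ satisfies

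$$f(\bar x-\hat x)\in C\cap(-C),\quad\text{for all }f\in\textstyle\bigcup_n\Phi(x_n).$$

**Proof.** Choose $x_m\in A$ recursively so that

$$z_0/m\pm f(x_m-\hat x)\in\operatorname{Int}C,\quad\text{for all }f\in\textstyle\bigcup_{n<m}\Phi(x_n).$$

This is possible because these conditions define an $\mathcal L$-neighborhood of $\hat x$. If $f\in\Phi(x_n)$ and $m\ge k>n$, then $z_0/k\pm f(x_m-\hat x)\in C$. Since $C$ is closed, $z_0/k\pm f(\bar x-\hat x)\in C$. Let $k\to\infty$. □

**Remark 4.1.** In any tvs $X$, continuity of $T:K\to\mathcal L_b(X,\mathcal Z)$ makes $x\mapsto\langle Tx,y-x\rangle$ continuous on each bounded subset of $K$. This follows from

$$\langle Tx_\alpha,y-x_\alpha\rangle=\langle Tx_\alpha-Tx,y-x_\alpha\rangle+\langle Tx,y-x_\alpha\rangle.$$

**Proof of Theorem 4.1.** Order the finite sets in (F) by inclusion. The net $\{x_F\}$ has a subnet $\{x_\alpha\}$ that is $\mathcal L$-convergent to some $\hat x\in K_0$. For every $y\in K$,

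$$\langle Tx_\alpha,y-x_\alpha\rangle\notin-\operatorname{Int}C\quad\text{eventually}.\tag{3}$$

It suffices to prove that $x_\alpha\to\hat x$. Indeed, $K_0$ is bounded, so Remark 4.1 then allows us to pass to the limit in (3).

If $\mathcal Z$ contains $\ell_\infty$, Proposition 3.1(ii) gives this convergence. Assume therefore $\mathrm{BW}(\kappa,\mathcal D)$, and suppose that convergence fails. Some continuous seminorm $\rho$ satisfies $\rho(x_\alpha-\hat x)\ge1$ for cofinally many $\alpha$. By (3) with $y=\hat x$, the point $\hat x$ is in the $\mathcal L$-closure of

$$A=\{x\in K_0:\rho(x-\hat x)\ge1,\ \langle Tx,x-\hat x\rangle\notin\operatorname{Int}C\}.$$

For $x\in A$, choose $g_x\in X^*$ with $|g_x|\le\rho$ and $g_x(x-\hat x)\ge1$. Apply Lemma 4.1 with $\Phi(x)=\{Tx,\,g_x(\cdot)z_0\}$, and call the resulting sequence $\{y_n\}$.

By Proposition 3.1(i), some $\mathcal D$-subnet of $\{y_n\}$ is $\mathcal L$-convergent to a point $\bar x\in K_0$. This is an $\mathcal L$-cluster point of the sequence. Hence, for every $n$,

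$$\langle Ty_n,\bar x-\hat x\rangle\in C,\qquad g_{y_n}(\bar x-\hat x)=0.$$

Since

$$\langle Ty_n,y_n-\bar x\rangle+\langle Ty_n,\bar x-\hat x\rangle=\langle Ty_n,y_n-\hat x\rangle\notin\operatorname{Int}C,$$

we obtain

$$\langle Ty_n,y_n-\bar x\rangle\notin\operatorname{Int}C,\quad\text{for all }n.\tag{4}$$

By (2), the $\mathcal D$-subnet converges to $\bar x$ in $X$. This is impossible, because

$$\rho(y_n-\bar x)\ge g_{y_n}(y_n-\bar x)=g_{y_n}(y_n-\hat x)\ge1,\quad\text{for all }n.\qquad\square$$

## 5. Vector Complementarity Problems without Solutions

The next result completes the proof of Theorem 1.2.

**Theorem 5.1.** Suppose that (i) of Theorem 1.2 fails. There are $X\in\mathrm{LC}(\kappa)$, a closed convex cone $P\subset X$, a nonempty convex $\mathcal L$-compact set $K\subset P$, and a continuous coercive operator $T:P\to\mathcal L_b(X,\mathcal Z)$ satisfying (A), such that:

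(i) every $\mathcal L$-convergent $\mathcal D$-net in $P$ converges in $X$, so $T$ is of class $\mathcal D$-$(S)_+$;

(ii) none of $\mathrm{VVI}(T,K,C)$, $\mathrm{VVI}(T,P,C)$, and $\mathrm{VCP}(T,P,C)$ has a solution.

If $\mathcal Z$ is finite-dimensional, one can take $X=\ell_2\times\mathbb R^{\mathcal A}$ with $|\mathcal A|\le\kappa$, and $T$ continuous and affine on all of $X$.

Take $\kappa=\mathfrak s\le\mathfrak c$, and recall that a product of at most $\mathfrak c$ separable spaces is separable. This gives the following consequence.

**Corollary 5.1.** There are a separable, complete, reflexive locally convex Hausdorff space $X$, a nonempty weakly compact convex set $K\subset X$, and a continuous affine map $T$ from $X$ to its strong dual, such that $T$ satisfies Browder's sequential $(S)_+$ condition on $K$ and its variational inequality on $K$ has no solution.

We first construct an unsolvable complementarity system for sequences. Fix $r\in\{1,2\}$ and put $u_n=1-2^{1-n}$ for $n\ge1$. For a sequence $a=(a_n)_{n\ge1}$, with the convention $a_0=0$, and for $t\in\mathbb R$, set

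$$w_n(a)=a_{n-1}+a_n+a_{n+1},\qquad p_n(a)=2u_nw_n(a)^r+1-u_n^2,\qquad v(t)=3t^r-2.$$

The sums $w_n$ are suggested by the Motzkin–Straus quadratic form of a path (Ref. 18). The increasing weights $u_n$ push a would-be solution along the path to infinity.

**Lemma 5.1.** Let $a_n\ge0$ and $\sum_na_n\le t<\infty$. Suppose that

$$v(t)\,t\le\sum_np_n(a)a_n.\tag{5}$$

Then $t\le3$, and $p_n(a)>v(t)$ for some $n$.

**Proof.** We omit the arguments $a$ and $t$. Since $p_n\le2t^r+1$, (5) gives $t(t^r-3)\le0$. Hence $t\le3$.

Suppose that $p_n\le v$ for all $n$. As $p_1=1$, we have $v\ge1$, so $t\ge1$. Rewrite (5) as

$$v\Big(t-\sum_na_n\Big)+\sum_n(v-p_n)a_n\le0.$$

All terms are nonnegative. Hence $\sum_na_n=t$, and $p_n=v$ whenever $a_n>0$. Since $p_n\to0$, the support of $a$ is finite, and it is nonempty. Let $i$ and $j$ be its least and greatest elements.

The functions $h_n(w)=2u_nw^r+1-u_n^2$ are nondecreasing for $w\ge0$, and

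$$h_{n+1}(w)-h_n(w)=(u_{n+1}-u_n)(2w^r-u_n-u_{n+1}).\tag{6}$$

Since $a_{i-1}=0$, we have $w_i\le w_{i+1}$. Thus

$$h_{i+1}(w_i)\le p_{i+1}\le v=h_i(w_i).$$

By (6), $2w_i^r\le u_i+u_{i+1}<2$. Therefore $a_i+a_{i+1}=w_i<1\le t$, which forces $j\ge i+2$. The same bound gives

$$v=h_i(w_i)\le1+u_iu_{i+1}.\tag{7}$$

Since $a_{j+1}=0$, we have $w_j\le w_{j-1}$. Thus

$$h_{j-1}(w_j)\le p_{j-1}\le v=h_j(w_j).$$

By (6), $2w_j^r\ge u_{j-1}+u_j$. Consequently,

$$v=h_j(w_j)\ge1+u_{j-1}u_j\ge1+u_{i+1}u_{i+2}>1+u_iu_{i+1},$$

contrary to (7). □

Next we add coordinates that prevent an atom from escaping to infinity along a convergent $\mathcal D$-net. Assume that $\mathrm{BW}(\kappa,\mathcal D)$ fails, and let $\{q_n\}\subset\{0,1\}^\kappa$ have no convergent $\mathcal D$-subnet. Let $H$ be the closure of the points $(1/n,q_n)$ in

$$\{0,1,1/2,1/3,\dots\}\times\{0,1\}^\kappa,$$

and identify $n$ with $(1/n,q_n)$. The space $H$ is compact, Hausdorff, and zero-dimensional. Each $n$ is isolated in $H$, and no $\mathcal D$-subnet of the sequence $\{n\}$ converges in $H$.

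Let $\mathcal A$ be the algebra of clopen subsets of $H$. Each of them is a finite union of basic clopen sets, so $|\mathcal A|\le\kappa$. Let $M\subset\mathbb R^{\mathcal A}$ be the closed convex cone of finitely additive functions $\mu:\mathcal A\to[0,\infty)$. By the Tychonoff theorem, each set $M_t=\{\mu\in M:\mu(H)\le t\}$ is compact. Put

$$a(\mu)=(\mu(\{n\}))_{n\ge1},\qquad\text{so that}\quad\|a(\mu)\|_1\le\mu(H).$$

For sequences and the algebra of all subsets of $\mathbb N$, the following statement is a consequence of the Phillips lemma (Ref. 19). Positivity lets us prove it for the algebra and the nets at hand.

**Lemma 5.2.** If a $\mathcal D$-net $\{\mu_\alpha\}$ converges to $\mu$ in $M$, then $a(\mu_\alpha)\to a(\mu)$ in $\ell_\infty$ and in $\ell_2$.

**Proof.** Suppose that convergence in $\ell_\infty$ fails. After passing to a cofinal subset, which is again in $\mathcal D$, we find $\varepsilon>0$ and integers $n_\alpha$ with

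$$|\mu_\alpha(\{n_\alpha\})-\mu(\{n_\alpha\})|\ge\varepsilon,\quad\text{for all }\alpha.$$

Coordinatewise convergence forces $n_\alpha\to\infty$. Hence $\mu(\{n_\alpha\})\to0$, and eventually $\mu_\alpha(\{n_\alpha\})\ge\varepsilon$.

If $A\in\mathcal A$ contains a cluster point of $\{n_\alpha\}$, then $\mu_\alpha(A)\ge\varepsilon$ for cofinally many $\alpha$, so $\mu(A)\ge\varepsilon$. Finitely many distinct points have pairwise disjoint clopen neighborhoods. Thus $\{n_\alpha\}$ has at most $\mu(H)/\varepsilon$ cluster points, and by compactness it has at least one.

Choose $A\in\mathcal A$ containing exactly one of them. The indices with $n_\alpha\in A$ form a cofinal set, which belongs to $\mathcal D$. The corresponding net has a single cluster point in the compact set $A$, so it converges. This contradicts the choice of $H$.

Convergence in $\ell_2$ follows from $\|b\|_2^2\le\|b\|_\infty\|b\|_1$ and $\mu_\alpha(H)\to\mu(H)$. □

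**Proof of Theorem 5.1.** If $\mathcal Z$ is finite-dimensional, take $E=\ell_2$ and $r=1$. Otherwise, take $E=\ell_\infty$ and $r=2$. Define

$$X=E\times\mathbb R^{\mathcal A},\qquad J\mu=(a(\mu),\mu),\qquad P=J(M),\qquad P_t=J(M_t),\qquad K=P_4.$$

Then $X\in\mathrm{LC}(\kappa)$, and $P$ is a weakly closed convex cone. An $\mathcal L$-convergent net converges in every coordinate, so Lemma 5.2 proves (i).

*Compactness.* Let $\mu_\alpha\to\mu$ in $M_t$, along an arbitrary net. The differences $a(\mu_\alpha)-a(\mu)$ are bounded in $\ell_1$ and tend to $0$ coordinatewise. They are therefore $\mathcal L$-convergent to $0$ in $E$. For $E=\ell_2$ this is just weak convergence, and for $E=\ell_\infty$ it is Corollary 3.1. Each $f\in\mathcal L(X,\mathcal Z)$ is a sum of continuous linear maps on the two factors, so $f(J\mu_\alpha)\to f(J\mu)$. Thus $P_t$ is $\mathcal L$-compact.

*The operator.* For $x=(a,\mu)\in P$ and $y=(b,\nu)\in X$, let

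$$\langle Tx,y\rangle=\Big[v(\mu(H))\,\nu(H)-\sum_np_n(a)b_n\Big]z_0.\tag{8}$$

If $r=1$, the map $a\mapsto p(a)=(p_n(a))$ is continuous and affine from $\ell_2$ to $\ell_2$, and (8) defines an affine operator on all of $X$. If $r=2$, then $p(a)\in\ell_1$ for $(a,\mu)\in P$, and any two points $(a,\mu),(a',\mu')$ of $P$ satisfy

$$\|p(a)-p(a')\|_1\le18\,\|a-a'\|_\infty\,(\mu(H)+\mu'(H)).$$

In both cases, $x\mapsto(p(a),v(\mu(H)))$ is norm continuous into $E^*\times\mathbb R$. On a bounded subset of $X$, the numbers $\|b\|_E$ and $|\nu(H)|$ are bounded. Hence $T$ is continuous into $\mathcal L_b(X,\mathcal Z)$.

*Condition (A).* A convergent net $\{x_\alpha\}$ in $P$ is eventually in some $P_t$. On such a tail, $\langle Tx_\alpha,y-x_\alpha\rangle=s_\alpha z_0$ with $\{s_\alpha\}$ bounded. The vector $(\sup_{\alpha\succeq\beta}s_\alpha)z_0$ then belongs to the set $\operatorname{Sup}$ in (A), for all large $\beta$.

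*Coercivity.* For $x=(a,\mu)\in P$ and $t=\mu(H)$, the relation $\langle Tx,x\rangle\notin\operatorname{Int}C$ is exactly (5). By Lemma 5.1, it implies $x\in P_3$. So $T$ is coercive with $K_0=P_3$ and $K_1=\{0\}$.

*Nonexistence.* Suppose that $x$ solves one of the three problems. In each case $\langle Tx,x\rangle\notin\operatorname{Int}C$; for the two inequalities, use the test point $0$. By Lemma 5.1, $x\in P_3$ and $p_n(a)>v(t)$ for some $n$. The point mass $\delta_n\in M_1$ then satisfies

$$\langle Tx,J\delta_n\rangle=(v(t)-p_n(a))z_0\in-\operatorname{Int}C.$$

Since $J\delta_n\in P$ and $x+J\delta_n\in P_4=K$, this is a contradiction in all three cases. □

## 6. Non Locally Convex Case

Theorems 5.2 and 6.2 of Ref. 6 are stated in an arbitrary Hausdorff tvs. They assume that $T$ is continuous, is of class $(S)_+$, and satisfies (A), and they make the following assumption, in which $K$ is an inductive set in the sense of that paper.

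(I) $K$ is $\mathcal L$-closed and is the union of an increasing net of $\mathcal L$-compact sets $K_\alpha$. For all large $\alpha$, the problem $\mathrm{VVI}(T,K_\alpha,C)$ has a solution in one fixed $\mathcal L$-compact subset of $K$.

Their conclusions are the solvability of $\mathrm{VVI}(T,K,C)$ and, for a convex cone $K$, of $\mathrm{VCP}(T,K,C)$. Clearly (I) implies (F). So in locally convex spaces, nets of cardinality at most $\mathfrak u$ suffice here too, by Theorem 4.1. We show that no such bound exists without local convexity.

First we check that the two theorems do hold in this generality. Their proofs in Ref. 6 rest on placing a convergent net inside a compact set, which is not always possible. The step is harmless in locally convex spaces, where $\mathcal L$-compact sets are bounded. In general, Lemma 4.1 replaces it.

**Theorem 6.1.** Let $X$ be any Hausdorff tvs, let $K\subset X$ be nonempty, and let $T:K\to\mathcal L_b(X,\mathcal Z)$ be continuous and of class $(S)_+$. If (F) holds, then $\mathrm{VVI}(T,K,C)$ is solvable. In particular, Theorem 1.1 needs neither local convexity nor (A).

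**Proof.** Take $\{x_\alpha\}$ and $\hat x$ as in (3). By (2), applied to a tail, $x_\alpha\to\hat x$. Suppose that $\hat x$ is not a solution. Then

$$\langle T\hat x,y-\hat x\rangle+\varepsilon z_0\in-\operatorname{Int}C$$

for some $y\in K$ and $\varepsilon>0$. Eventually $x_\alpha$ belongs to the set $A$ of all $x\in K_0$ such that

$$\langle Tx,x-\hat x\rangle\notin\operatorname{Int}C,\qquad\langle Tx,y-x\rangle\notin-\operatorname{Int}C,\qquad\langle Tx,y-\hat x\rangle+\varepsilon z_0\in-\operatorname{Int}C.$$

Let $\{y_n\}\subset A$ be given by Lemma 4.1 with $\Phi(x)=\{Tx\}$. As before, (4) holds for every $\mathcal L$-cluster point $\bar x\in K_0$ of $\{y_n\}$. By (2) and the $\mathcal L$-compactness of $K_0$, every subsequence of $\{y_n\}$ has a subnet that converges in $X$ to a point of $K_0$.

It follows that $\{y_n\}$ is bounded. Otherwise, for some subsequence, the vectors $y_{n_k}/k$ would stay outside a balanced $0$-neighborhood, whereas they tend to $0$ along a subnet.

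Take a subnet of $\{y_n\}$ converging to $\bar x\in K_0$. By Remark 4.1, $\langle Ty_n,\bar x-y_n\rangle\to0$ along it. So, for some $n$,

$$\langle Ty_n,\bar x-y_n\rangle-\varepsilon z_0\in-\operatorname{Int}C.$$

Add the relations $\langle Ty_n,\hat x-\bar x\rangle\in-C$ and $\langle Ty_n,y-\hat x\rangle+\varepsilon z_0\in-\operatorname{Int}C$. The result is $\langle Ty_n,y-y_n\rangle\in-\operatorname{Int}C$, which contradicts $y_n\in A$.

For the last assertion, (F) is verified as in Corollary 4.1. □

**Theorem 6.2.** Let $\mathcal Z=\mathbb R$ and $C=[0,\infty)$, and let $\lambda$ be any infinite cardinal. There are a Hausdorff tvs $X$ whose dual separates points, a convex cone $K\subset X$, and a continuous affine operator $T:K\to\mathcal L_b(X,\mathbb R)$ such that:

(i) (A) and (I) hold, and the $(S)_+$ condition holds along all nets of cardinality at most $\lambda$;

(ii) neither $\mathrm{VVI}(T,K,C)$ nor $\mathrm{VCP}(T,K,C)$ has a solution.

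**Proof.** Let $\theta$ be the successor cardinal of $\lambda$, and give the ordinal interval $\Theta=[0,\theta]$ its compact order topology. Let $V$ be the space of finitely supported signed measures on $\Theta$, with the weak topology induced by the continuous functions on $\Theta$. Let $Y$ be the space of finitely supported real families $(y_\beta)_{\beta<\theta}$, with the weak topology induced by all its linear functionals. Bounded subsets of $Y$ are finite-dimensional, since on any infinite linearly independent set some linear functional is unbounded.

We use the standard device of a dense graph in a product with a space that has trivial dual. The space $L^{1/2}=L^{1/2}[0,1]$ is separable and metrizable, and its dual is zero. Choose a dense sequence in $\ell_2\times L^{1/2}$ whose first components are linearly independent, and let $W$ be its span. Then $(0,f)\in W$ only for $f=0$. Put $s(\mu)=\mu(\{\theta\})$ and

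$$X=\{(\mu,y,w,f+s(\mu)\mathbf 1):\mu\in V,\ y\in Y,\ (w,f)\in W\}\subset V\times Y\times\ell_2\times L^{1/2}.$$

This subspace is dense in the product. Its continuous linear functionals are therefore those of $V\times Y\times\ell_2$, and they separate its points.

Let $K\subset X$ be the weakly closed convex cone defined by $\mu\ge0$, $y\ge0$, $w=0$. Its points have the form $(\mu,y,0,s(\mu)\mathbf 1)$, and we denote them by $(\mu,y)$. Weak convergence in $K$ is convergence in $V\times Y$. Convergence in $X$ requires, in addition, that the values of $s$ converge to its value at the limit.

Suppose that a net $\{(\mu_\alpha,y_\alpha)\}\subset K$ of cardinality at most $\lambda$ converges weakly to $(\mu,y)$. As $\theta$ is regular, there is $\gamma<\theta$ such that $\mu$ and all $\mu_\alpha$ are supported in $[0,\gamma]\cup\{\theta\}$. The interval $(\gamma,\theta]$ is clopen, so

$$s(\mu_\alpha)=\mu_\alpha((\gamma,\theta])\to\mu((\gamma,\theta])=s(\mu).$$

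Thus the net converges in $X$, and every operator satisfies (1) along it.

For $(\mu,y)\in K$, and for $x'\in X$ with first two components $(\nu,y')$, define

$$\langle T(\mu,y),x'\rangle=(\mu(\Theta)-1)\,\nu(\Theta)-s(\mu)\,\nu(\{0\})-\sum_{\beta<\theta}\mu([0,\beta])\,y'_\beta.$$

The sets $\{0\}$ and $[0,\beta]$ are clopen. So this is a continuous linear functional of $x'$, and each coefficient is continuous and affine on $K$. Only finitely many coordinates $y'_\beta$ occur on a bounded subset of $X$. Hence $T$ is continuous into $\mathcal L_b(X,\mathbb R)$. Along a convergent net $x_\alpha=(\mu_\alpha,y_\alpha)$ in $K$, the numbers $\mu_\alpha(\Theta)$ and $\sum_\beta(y_\alpha)_\beta$ are eventually bounded. So is $\langle Tx_\alpha,x'-x_\alpha\rangle$ for fixed $x'$, which gives (A).

The set $K_0=\{(\delta_\gamma,0):\gamma\le\theta\}$ is weakly compact, and $K$ is the increasing union of the weakly compact sets $K_F=K_0\cup F$, with $F\subset K$ finite. Given $F$, choose $\gamma<\theta$ larger than every index in the supports of the $Y$-components of its points. Then

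$$\langle T(\delta_\gamma,0),x'\rangle=-\sum_{\beta\ge\gamma}y'_\beta=0,\quad\text{for all }x'\in K_F.$$

So $(\delta_\gamma,0)\in K_0$ solves the inequality on $K_F$, and (I) holds.

Finally, a solution $(\mu,y)$ of either problem makes $T(\mu,y)$ nonnegative on $K$. Testing with the unit vectors of $Y$ gives $\mu([0,\beta])=0$ for all $\beta<\theta$. Hence $\mu=t\delta_\theta$ for some $t\ge0$. But then

$$\langle T(\mu,y),(\delta_0,0)\rangle=(t-1)-t=-1,$$

a contradiction. □
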